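# The entry complexity of energy-based sampling for PSD-matrix approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based sampling selects columns of an $N\times N$ positive-semidefinite (PSD) matrix $\mathbf K$ by descending a surrogate $R$ of the Nyström error. Its exact form reads all of $\mathbf K$ to compute a target potential. We determine what is lost, in the worst case, when fewer entries are read.

Relative accuracy is lost entirely. For even $N\ge16$, every randomised method limited to $N^2/100$ entries and $N/16$ columns is beaten on some Gaussian kernel matrix, with probability at least $3/4$ and by an arbitrarily large factor in $R$, by the first column of the exact method.

Additive accuracy can be kept. From $O(Nq)$ entries on average, we find $q$ nonnegatively weighted columns whose expected excess over the best $m$ such columns is $O(m/q)\|\mathbf K\|_{\rm F}^2$, for all $m$. This is optimal: for small $\varepsilon$ and $N\ge Cm/\varepsilon^2$, reaching an excess of $\varepsilon\|\mathbf K\|_{\rm F}^2$ with $O(m/\varepsilon)$ columns takes $\Theta(Nm/\varepsilon)$ entries. The existing row-wise Monte Carlo potentials give no such guarantee with $o(\sqrt N)$ samples per row.

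**Key words.** Nyström approximation, query complexity, lower bounds, conditional gradient, multilevel Monte Carlo.

**MSC codes.** 65F55, 68Q17, 68W20.

## 1. Introduction.

A Nyström approximation of a PSD matrix is assembled from a few of its columns, so it is desirable to choose these columns without inspecting the whole matrix. Building on [7], Hutchings and Gauthier [9] choose them by Frank–Wolfe descent on a pseudoconvex error map $R$, which dominates several Nyström errors. Each iteration reads one column. The gradient, however, involves the *target potential* $\mathfrak g$, the vector of squared column norms, whose computation takes order $N^2$ entries. They propose to estimate $\mathfrak g$ from $\ell$ random entries per row, suggest tying $\ell$ to the number of columns sought, and leave the effect of this approximation open.

We ask how well any method can replace the exact potential. The answer depends on how accuracy is measured.

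- In relative terms, a constant fraction of the matrix must be read. This holds even to approach the best single column within an arbitrary factor, and even if $N/16$ columns may be used (Theorem 3.1).
- In additive terms, $O(Nq)$ entries recover, up to a constant, the standard guarantee for $q$ exact iterations (Theorem 4.3). This is the order of the cost of reading the $q$ selected columns, and it is optimal for large $N$ (Corollary 4.4).
- The estimators of [9] do not achieve this. With $\ell\ll\sqrt N$, they can miss almost all of a unit-diagonal matrix that one column approximates well (Proposition 4.1).

The closest earlier results concern unrestricted low-rank approximation. Musco and Woodruff [13], and then Bakshi, Chepurko and Woodruff [1], obtain relative Frobenius error from few entries. The latter use $\widetilde O(Nm/\varepsilon)$ entries for rank $m$, matching a lower bound of [13] up to logarithms. These methods return general factors, not weighted columns, and Theorem 3.1 shows that their relative guarantee has no analogue for $R$.

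Kernel quadrature and thinning (see e.g. [8, 4]) do return weighted columns when applied to the squared kernel. Their bounds are expressed through the diagonal and spectrum of that kernel, and make no comparison with the best sparse solution. Bhattacharjee, Epperly, Musco and Tian [3] study fast sampling proportional to $\mathfrak g$, which we use as a subroutine. Such sampling does not locate the columns that minimise $R$, since these may carry an arbitrarily small share of $\mathfrak g$.

Section 2 fixes the setting. Sections 3 and 4 treat relative and additive accuracy, and Section 5 discusses limitations. Technical lemmas and proofs are in Appendices A and B.

## 2. Framework and notations.

Let $\mathbf K\in\mathbb C^{N\times N}$ be PSD with positive diagonal; zero rows can be discarded after reading the diagonal. We write $F=\|\mathbf K\|_{\rm F}$ and $[N]=\{1,\dots,N\}$. The canonical basis is $\{\mathbf e_i\}$, and $\mathbf K_1^\star$ is a best rank-one approximation of $\mathbf K$.

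### 2.1. Error maps.

Write $\mathbf K=X^*X$, where the columns $x_i$ of $X$ lie in a Hilbert space. For a *selection vector* $\upsilon\in\mathbb R^N$, set
$$A_\upsilon=\sum_i\upsilon_ix_ix_i^*,\qquad A=XX^*,\qquad \mathbf S_{ij}=|\mathbf K_{ij}|^2,\qquad \mathfrak g=\mathbf S\mathbb 1 .$$
The energy error maps of [9] are
$$D(\upsilon)=\|A-A_\upsilon\|_{\rm F}^2=F^2-2\mathfrak g^*\upsilon+\upsilon^*\mathbf S\upsilon,\qquad R(\upsilon)=\min_{c\ge0}D(c\upsilon).$$

Let $Q$ be the orthogonal projection onto $\{x_i:\upsilon_i\ne0\}^\perp$. The Nyström approximation induced by the support of $\upsilon$ satisfies $\mathbf K-\hat{\mathbf K}(\upsilon)=X^*QX$, a matrix with the same nonzero eigenvalues as $QAQ$. We use the error maps
$$C_{\rm F}(\upsilon)=\|\mathbf K-\hat{\mathbf K}(\upsilon)\|_{\rm F}^2=\|QAQ\|_{\rm F}^2,\qquad C_{\rm P}(\upsilon)=\langle\mathbf K-\hat{\mathbf K}(\upsilon),\mathbf K\rangle_{\rm F}=\|QA\|_{\rm F}^2 .$$
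Since $QA_\upsilon=0$, we have $C_{\rm F}\le C_{\rm P}\le R$, as in [9, Lemma 2.8]. Our benchmark is
$$R_m^\star=\min\{R(\omega):\ \omega\in\mathbb R^N_{\ge0}\text{ has at most $m$ nonzero entries}\}.$$

### 2.2. Sequential sampling with the exact potential.

Define the *scores*
$$r_i(\upsilon)=\frac{\mathfrak g_i-(\mathbf S\upsilon)_i}{\mathbf K_{ii}},\qquad i\in[N].$$
A *step along $i$* replaces $\upsilon\ge0$ by a minimiser of $D$ over the cone generated by $\upsilon$ and $\mathbf e_i$. It needs only the columns indexed by $i$ and by the support of $\upsilon$. It lowers $D$ by at least $r_i(\upsilon)_+^2$, as one sees by adding a multiple of $\mathbf e_i$ to $\upsilon$. The new vector is optimally scaled, so that
$$\langle A-A_\upsilon,A_\upsilon\rangle_{\rm F}=0\quad\text{and}\quad D(\upsilon)=R(\upsilon).\tag{2.1}$$

The *exact method* starts from $\upsilon^{(0)}=0$ and always steps along an index of largest score. Up to rescaling of the iterates $\upsilon^{(q)}$, this is [9, Algorithm 1] with the recommended restriction vector $\operatorname{diag}(\mathbf K)$. Its first iterate attains $R_1^\star$. The classical analysis of greedy algorithms (see [2], or Lemma A.2 with $\xi=0$) gives
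$$R(\upsilon^{(q)})\le R_m^\star+\frac{4m}{q}F^2\qquad\text{for all }m,q\ge1.\tag{2.2}$$

### 2.3. Access model.

An *$(M,q)$-sampler* is a randomised procedure that adaptively reads at most $M$ entries of $\mathbf K$ and returns a vector of $\mathbb R^N$ with at most $q$ nonzero entries. Entries are exact, and computation is unrestricted. For a kernel matrix, the underlying points are not revealed.

## 3. A quadratic barrier for relative accuracy.

Our first result compares one column chosen with the exact potential to linearly many columns chosen without it.

**Theorem 3.1.** *Let $N\ge16$ be even and let $\Gamma>0$. There is a finite family of Gaussian kernel matrices $\mathbf K_{kl}=e^{-\gamma\|z_k-z_l\|^2}$ of order $N$ with the following properties.*

1. *Every member satisfies $0<R(\upsilon^{(1)})=R_1^\star\le3\|\mathbf K-\mathbf K_1^\star\|_{\rm F}^2$.*
2. *For every $(N^2/100,N/16)$-sampler, there is a member on which its output $\upsilon$ satisfies, with probability at least $3/4$,*
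$$R(\upsilon)\ge C_{\rm P}(\upsilon)\ge\Gamma R_1^\star .$$

Since $\Gamma$ may depend on $N$, no approximation factor depending only on $N$ is attainable within this budget.

*Remark 3.2.* We start from a symmetric array of distances and alter three of them, so that one point becomes the centroid of all the others. For small $\gamma$, the centroid has energy error of order $\gamma^2$. Every sample that omits the centroid and at least one more point has error at least of order $\gamma$. The potential reveals the centroid, but only three pairs of entries carry this information. ◁

For the spectral and Frobenius norms, a simpler family gives a polynomial separation. It combines the equicorrelated matrices of Wang and Zhang [14] with a hidden duplicate, a device used in [13].

**Proposition 3.3.** *Let $N\ge16$ and $1\le q\le N/16$. For every $(N^2/100,q)$-sampler, there is a unit-diagonal PSD matrix such that*
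$$\|\mathbf K-\hat{\mathbf K}(\upsilon^{(2)})\|_{\rm sp}=\tfrac12,\qquad\|\mathbf K-\hat{\mathbf K}(\upsilon^{(2)})\|_{\rm F}\le\tfrac12\sqrt N,$$
*while, with probability at least $3/4$, both norms are at least $N/(6q)$ for the output of the sampler.*

## 4. Additive accuracy from few entries.

We now turn to guarantees of the form (2.2).

### 4.1. Two obstructions.

In [9, Section 4], each row $i$ draws $\ell$ off-diagonal positions, uniformly and independently. The estimate $\hat{\mathfrak g}_i$ is $\mathbf S_{ii}$ plus $N-1$ times the average of the sampled entries of $\mathbf S$. The symmetrised estimator also includes in this average the $l_i$ draws of other rows that land on $i$. The descent is then run with $\hat{\mathfrak g}$ in place of $\mathfrak g$, optionally forcing a new column at each iteration.

**Proposition 4.1.** *Let $\ell\ge1$ and $s\ge150$ be integers, and let $N=2\ell^2s^2$. There is a unit-diagonal PSD matrix with $R(\upsilon^{(1)})\le150F^2/s$ on which, for either estimator and with probability at least $3/4$, the first $\lfloor\sqrt N/30\rfloor$ stochastic iterates all satisfy $C_{\rm F}\ge(1-150/s)F^2$.*

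Thus, for these estimators, no choice of $\ell$ based only on the number of columns is safe. The next bound applies to all samplers. It adapts the planted-block argument of Musco and Woodruff [13], allowing for extra columns.

**Proposition 4.2.** *Let $m\le\ell$ and $q$ be positive integers, and let $N\ge2^{10}(\ell+q)^2/m$. For every $(N\ell,q)$-sampler, there is a unit-diagonal PSD matrix on which, with probability at least $3/4$, its output satisfies*
$$R(\upsilon)\ge C_{\rm F}(\upsilon)\ge R(\upsilon^{(m)})+2^{-11}\frac m\ell F^2 .$$

### 4.2. Multilevel sampling.

We now describe a method that attains the order $m/\ell$. It maintains a low-rank matrix $\tilde{\mathbf K}$, not necessarily Hermitian, whose columns serve as control variates for the potential. It has three ingredients.

*Drawing from the potential.* Draw $i$ and $j$ independently, with probabilities proportional to the diagonal of $\mathbf K$. Accept $j$ with probability $\mathbf S_{ij}/(\mathbf K_{ii}\mathbf K_{jj})$. A trial outputs $j$ with probability $\mathfrak g_j/\operatorname{trace}(\mathbf K)^2$. We therefore obtain a draw from $\mathfrak g/F^2$ after $\operatorname{trace}(\mathbf K)^2/F^2\le N$ trials on average. We claim no novelty for this step; see [3].

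*Estimating one entry of the potential.* Fix $n\ge2$, and let $y=\mathbf K\mathbf e_i$ and $\tilde y=\tilde{\mathbf K}\mathbf e_i$. If $\tilde y=0$, set $W_i=0$. Otherwise, draw $j_1,\dots,j_n$ independently with probabilities $|\tilde y_j|^2/\|\tilde y\|^2$, and set
$$W_i=\|\tilde y\|^2\Big(\frac2n\sum_{r=1}^n\Re\frac{y_{j_r}}{\tilde y_{j_r}}-1-\frac1n\Big).\tag{4.1}$$
One copy of $W_i$ costs at most $n$ entries.

*Lazy selection.* Let $T$ be the least integer $t\ge1$ with $16^tn\ge N$, and put $\alpha_t=\frac12-2^{-t-1}$. For $1\le t<T$, let $h_{i,t}$ be the $(\alpha_t16^t)$-th smallest of $16^t$ fresh independent copies of $W_i$. Let $h_{i,T}=\mathfrak g_i$, obtained by reading column $i$. The entries of this *table* are computed only when needed, and are then kept. We call $(i,t)$ a *drop* if $t\ge2$ and $h_{i,t}<h_{i,t-1}$.

Each index has a level $t_i$, initially $1$, which persists between selections. Given $\upsilon$, an index is selected as follows.

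1. Choose $i$ maximising $(h_{i,t_i}-(\mathbf S\upsilon)_i)/\mathbf K_{ii}$.
2. Raise $t_i$ one unit at a time, until a new drop is met or $t_i=T$.
3. If a new drop was met, return to 1. Otherwise, select $i$.

---

**Algorithm 1.** Multilevel energy-based sampling.

**Input:** entry access to $\mathbf K$; number of columns $q$.

**Initialisation:** read the diagonal; set $\upsilon=0$, $\tilde{\mathbf K}=0$ and $\mathbb J=\emptyset$; let $\kappa$ be the largest integer with $2^{\kappa+1}-2\le q$.

**For** $k=1,\dots,\kappa$, with $n=2^k$:

(a) Draw $n$ independent indices from $\mathfrak g/F^2$, read their columns and add them to $\mathbb J$. Let $\mathbf B$ be the orthogonal projection of $\mathbb C^N$ onto $\operatorname{span}\{\mathbf K\mathbf e_j:j\in\mathbb J\}$, and let $d$ be its rank.

(b) Draw $j_1,\dots,j_{12n}$ independently with probabilities $\mathbf B_{jj}/d$, read these rows, and set
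$$\tilde{\mathbf K}\leftarrow\tilde{\mathbf K}+\frac d{12n}\sum_{r=1}^{12n}\frac{\mathbf B\mathbf e_{j_r}\mathbf e_{j_r}^*(\mathbf K-\tilde{\mathbf K})}{\mathbf B_{j_rj_r}} .$$

(c) Start a new table from $\tilde{\mathbf K}$ and $n$. Repeat $n$ times: select $i$ lazily, step along $i$, and add $i$ to $\mathbb J$.

**Output:** $\upsilon$.

---

**Theorem 4.3.** *For every PSD matrix with positive diagonal and every $q\ge1$, Algorithm 1 reads $O(Nq)$ entries in expectation, with an absolute implied constant. Its output $\upsilon\ge0$ has at most $q$ nonzero entries and satisfies*
$$\mathbb E\big(R(\upsilon)-R_m^\star\big)_+\le9000\,\frac mq\,F^2\qquad\text{for all }m\ge1 .$$

**Corollary 4.4.** *There is an absolute constant $C$ such that the following holds for $m\ge1$, $0<\varepsilon\le2^{-12}$ and $N\ge Cm/\varepsilon^2$. Let $M$ be the least integer for which some $(M,10^5m/\varepsilon)$-sampler achieves*
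$$R(\upsilon)\le R_m^\star+\varepsilon F^2$$
*with probability at least $2/3$ on every PSD matrix of order $N$. Then $M=\Theta(Nm/\varepsilon)$, with absolute implied constants.*

*Remark 4.5 (Mechanism and origin of the ingredients).* Estimating each score to accuracy $F/\sqrt q$ would only give an excess of order $\sqrt{m/q}\,F^2$ in Lemma A.2. The order $m/q$ comes from a feedback between the descent and the control variate. Either the descent has already beaten the optimal $m$ columns, or their weighted sum lies mostly in the span of the features already used. In the second case, the next control variate is unusually accurate on these unknown columns.

Step (a) is length-squared sampling [6], and step (b) is the multilevel Monte Carlo update of [15, 11]. Absorbing a trace term into a squared Frobenius distance is familiar from nuclear-norm oracle inequalities [10]. The selection rule draws on lazy greedy evaluation [12] and on best-arm identification without a logarithmic factor [5]. Its increasing quantile levels make drops rare whatever the variance of $W_i$. ◁

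*Remark 4.6 (Extra columns are needed).* Consider the matrices in the proof of Proposition 3.3, with hidden indices $a,b,o$. As $N\to\infty$, we have $F^2\sim N^2/4$ and $\mathfrak g_i\sim N/4$ for all $i$. Since $\mathbf S_{ao}=0$, we get $R_2^\star\le(\frac12+o(1))F^2$. All entries of $\mathbf S$ outside row and column $o$ are at least $\frac14$, so two nonnegatively weighted columns avoiding $o$ have $R\ge(\frac35-o(1))F^2$. With only $m=2$ such columns, any fixed additive accuracy $\varepsilon<\frac1{10}$ therefore requires $\Omega(N^2)$ entries. ◁

## 5. Concluding discussion.

The quadratic cost of the target potential cannot be avoided if $R$ or $C_{\rm P}$ is to be minimised up to a factor. It can be removed if the aim is the additive guarantee (2.2), up to a constant.

These are worst-case statements about entries. The matrices of Theorem 3.1 are ill-conditioned and come from points in dimension $N-2$, so they do not conflict with the good experimental results of [9]. The constants in Theorem 4.3 are large, and we have not tested Algorithm 1 numerically. Its expected arithmetic cost is polynomial, but we do not claim that it is $O(Nq)$.

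We leave open the range $N<Cm/\varepsilon^2$ in Corollary 4.4. We also do not know whether the best-improvement or weight-optimisation variants of [9], given the exact potential, satisfy a bound of better order than (2.2).

## Appendix A. Technical results.

**Lemma A.1.** *Let $\mathbf K^\circ$ be a fixed $N\times N$ array. Let $\mathbf K$ be a random PSD matrix and $\mathbb H$ a random subset of $[N]$. Suppose that $\mathbb P(\mathbf K_{ij}\ne\mathbf K^\circ_{ij})\le p$ and $\mathbb P(i\in\mathbb H)\le p'$ for all $i,j$. Then the support returned by an $(M,q)$-sampler meets $\mathbb H$ with probability at most $Mp+qp'$.*

*Proof.* Fix the internal randomness of the sampler and run it on $\mathbf K^\circ$, allowing at most $M$ reads. This determines at most $M$ positions. Except with probability $Mp$, the matrix $\mathbf K$ agrees with $\mathbf K^\circ$ at all of them. In that case the two runs coincide, and the support is a fixed set of at most $q$ indices. This set meets $\mathbb H$ with probability at most $qp'$. ∎

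From now on, $\omega$ denotes a minimiser of $D$ among nonnegative vectors with at most $m$ nonzero entries. It satisfies (2.1), and $A_\omega$ has rank at most $m$. Hence
$$D(\omega)=R_m^\star,\qquad\mathfrak g^*\omega=\|A_\omega\|_{\rm F}^2\le F^2,\qquad\operatorname{trace}(A_\omega)\le\sqrt m\,F.\tag{A.1}$$

**Lemma A.2.** *Let $\xi\in\mathbb R^N_{\ge0}$. Starting from a nonnegative vector satisfying (2.1), perform $n$ steps, each along an index $i$ such that the current vector $\upsilon$ satisfies*
$$r_i(\upsilon)\ge r_j(\upsilon)-\xi_j/\mathbf K_{jj}\qquad\text{for all }j.\tag{A.2}$$
*Let $Q$ be an orthogonal projection with $QA_\upsilon=0$ for all the iterates. Then the last iterate $\upsilon'$ satisfies*
$$R(\upsilon')-R_m^\star+\|QA_\omega Q\|_{\rm F}^2\le\frac{4mF^2}n+2\omega^*\xi .$$

*Proof.* Expanding $D(\omega)$ around $A_\upsilon$ and using (2.1), we get
$$D(\upsilon)-D(\omega)+\|A_\omega-A_\upsilon\|_{\rm F}^2=2\langle A-A_\upsilon,A_\omega\rangle_{\rm F}=2\sum_j\omega_j\mathbf K_{jj}\,r_j(\upsilon).$$
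By (A.1) and (A.2), the right-hand side is at most $2\sqrt mF\,r_i(\upsilon)_++2\omega^*\xi$. Also, $\|A_\omega-A_\upsilon\|_{\rm F}\ge\|QA_\omega Q\|_{\rm F}$.

Let $u_t$ be the value of $D(\upsilon)-D(\omega)+\|QA_\omega Q\|_{\rm F}^2-2\omega^*\xi$ after $t$ steps. A step lowers $D$ by at least $r_i(\upsilon)_+^2$, so
$$u_{t+1}\le u_t-\frac{(u_t)_+^2}{4mF^2}.$$
If $u_n\le0$, we are done. Otherwise all $u_t$ are positive and $1/u_{t+1}\ge1/u_t+1/(4mF^2)$, which gives $u_n\le4mF^2/n$. ∎

**Lemma A.3.** *Condition on the state of Algorithm 1 at the start of a stage, and let $Q$ project onto $\{x_j:j\in\mathbb J\}^\perp$. The matrix $\tilde{\mathbf K}'$ produced by steps (a) and (b) satisfies, for all $i$,*
$$\mathbb E\|(\mathbf K-\tilde{\mathbf K}')\mathbf e_i\|^2\le\frac14\|(\mathbf K-\tilde{\mathbf K})\mathbf e_i\|^2+\frac F{2\sqrt n}\|Qx_i\|^2 .$$

*Proof.* *Step (b).* Condition also on step (a). At that point $\mathbb J$ contains fewer than $2n$ drawn indices and fewer than $n$ selected ones, so $d\le3n$. By induction, the columns of $\tilde{\mathbf K}$ lie in the range of $\mathbf B$.

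Put $u=(\mathbf K-\tilde{\mathbf K})\mathbf e_i$. The correction to column $i$ is an average of $12n$ independent vectors in the range of $\mathbf B$. Each has mean $\mathbf Bu$ and second moment at most $d\|u\|^2$, because $\|\mathbf B\mathbf e_j\|^2=\mathbf B_{jj}$. The expected squared residual is therefore at most
$$\|(\mathbf I-\mathbf B)\mathbf K\mathbf e_i\|^2+\tfrac14\|u\|^2 .$$

*Step (a).* Put $w=Qx_i$. The vector $X^*(x_i-w)$ is a combination of columns previously in $\mathbb J$, so $(\mathbf I-\mathbf B)\mathbf K\mathbf e_i=(\mathbf I-\mathbf B)X^*w$. Set $\lambda=F/\sqrt n$ and $z=(\mathbf K+\lambda\mathbf I)^{-1}X^*w$. Then
$$X^*w=\mathbf Kz+\lambda z,\qquad\|z\|^2\le\max_{t\ge0}\frac t{(t+\lambda)^2}\,\|w\|^2=\frac{\|w\|^2}{4\lambda}.$$
Let $Y$ be the average of $(F^2z_j/\mathfrak g_j)\mathbf K\mathbf e_j$ over the $n$ indices $j$ drawn in (a). It lies in the range of $\mathbf B$, has mean $\mathbf Kz$, and satisfies $\mathbb E\|Y-\mathbf Kz\|^2\le F^2\|z\|^2/n=\lambda^2\|z\|^2$. Hence
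$$\mathbb E\|(\mathbf I-\mathbf B)X^*w\|^2\le\mathbb E\|X^*w-Y\|^2\le2\lambda^2\|z\|^2\le\tfrac\lambda2\|w\|^2.\qquad∎$$

**Lemma A.4.** *Condition on the state of Algorithm 1 just before step (c). This step reads $O(Nn)$ entries in expectation. All its selections satisfy (A.2) with the same random vector $\xi\ge0$, and*
$$\mathbb E\,\xi_i\le16\big(\|(\mathbf K-\tilde{\mathbf K})\mathbf e_i\|^2+\mathfrak g_i/n\big).$$

*Proof.* *The estimator.* With the notation of (4.1), put $\delta=\|y-\tilde y\|^2+\|\tilde y\|^2/n$, which is positive. Direct computation gives
$$\mathbb EW_i=\mathfrak g_i-\delta,\qquad\operatorname{Var}W_i\le\frac4n\|\tilde y\|^2\|y-\tilde y\|^2\le\delta^2 .$$
Thus $\mathbb E(\mathfrak g_i-W_i)^2\le2\delta^2$, and Cantelli's inequality yields $\mathbb P(W_i\le\mathfrak g_i)\ge\frac12$. Since $\|\tilde y\|^2\le2\mathfrak g_i+2\|y-\tilde y\|^2$ and $n\ge2$, we also have $\delta\le2(\|y-\tilde y\|^2+\mathfrak g_i/n)$.

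*Accuracy.* Regard the whole table as drawn in advance, and set $\xi_i=\max_{t\le T}(\mathfrak g_i-h_{i,t})\ge0$. Call each execution of items 1 and 2 of the selection rule a *visit*. In a visit that selects $i$, the table value of $i$ never decreases and ends at $\mathfrak g_i$. So, for every $j$,
$$r_i(\upsilon)\ge\frac{h_{j,t_j}-(\mathbf S\upsilon)_j}{\mathbf K_{jj}}\ge r_j(\upsilon)-\frac{\xi_j}{\mathbf K_{jj}} .$$

For $t<T$, let $Y_t$ be the average of $(\mathfrak g_i-W_i)_+$ over the $16^t$ copies at level $t$. At least a quarter of these copies are at most $h_{i,t}$, so $\mathfrak g_i-h_{i,t}\le4Y_t$. The $Y_t$ have a common mean $\mu\le\sqrt2\delta$ and standard deviations at most $4^{-t}\sqrt2\delta$. Consequently,
$$\mathbb E\,\xi_i\le4\Big(\mu+\sum_{t<T}\mathbb E|Y_t-\mu|\Big)\le\frac{16\sqrt2}3\,\delta\le8\delta .$$

*Probability of a drop.* Fix $2\le t\le T$ and let $\bar\alpha=(\alpha_{t-1}+\alpha_t)/2$. This number is below $\frac12$ and at distance $2^{-t-2}$ from both $\alpha_{t-1}$ and $\alpha_t$. Let $x$ be the least real with $\mathbb P(W_i\le x)\ge\bar\alpha$. Then $x\le\mathfrak g_i$ and $\mathbb P(W_i<x)\le\bar\alpha$.

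A drop at $(i,t)$ requires $h_{i,t-1}>x$ or $h_{i,t}<x$, and the latter is impossible for $t=T$. Each event forces an empirical frequency, over at least $16^{t-1}$ trials, to deviate from its mean by $2^{-t-2}$ in a given direction. By Hoeffding's inequality, the drop has probability at most $2\exp(-2\cdot4^{t-4})$.

*Cost.* Computing $h_{i,t}$ takes at most $16^tn$ entries, also for $t=T$. The first level thus costs at most $16Nn$. Each of the $n$ successful visits costs at most $N+\sum_{t<T}16^tn\le3N$, including the selected column.

Any other visit ends at a drop $(i,t)$ and costs at most $2\cdot16^tn$. Each drop ends at most one visit. The expected cost of these visits is therefore at most
$$4Nn\sum_{t\ge2}16^t\exp(-2\cdot4^{t-4})=O(Nn).\qquad∎$$

## Appendix B. Proofs.

In the lower bounds for samplers, we draw the matrix uniformly from a finite family. A probability bound for this random matrix then holds for at least one member of the family.

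**Proof of Theorem 3.1.** *The points.* Write $N=2n$ and split $[N]$ into halves $\mathbb T$ and $\mathbb U$. For $\beta>0$, put $\theta=(\beta(n-1)+n+1)/n$. Let $\Delta^\circ$ be the symmetric array with zero diagonal whose other entries equal $2$ within $\mathbb T$, $2\beta$ within $\mathbb U$, and $\theta$ between the halves.

Choose $o\in\mathbb T$ and distinct $a,b\in\mathbb U$. Obtain $\Delta$ from $\Delta^\circ$ through the symmetric changes
$$\Delta_{oa}=\Delta_{ob}=\theta-N,\qquad\Delta_{ab}=2\beta-N(N-1).$$
The row sums $\sigma_k$ of $\Delta$ satisfy
$$\sigma_k-\sigma_o=\begin{cases}2N,&k\in\mathbb T\setminus\{o\},\\ N\theta,&k\in\mathbb U\setminus\{a,b\},\\ N\theta-N^2,&k\in\{a,b\}.\end{cases}$$
In every case, $\sigma_k-\sigma_o=N\Delta_{ko}$. Define $G_{kl}=(\Delta_{ko}+\Delta_{lo}-\Delta_{kl})/2$. Then row $o$ of $G$ vanishes and $G\mathbb 1=0$.

We have $G=G_0+\beta\Pi$, where $G_0$ does not depend on $\beta$, and where $\Pi$ equals $\mathbf I-\mathbb 1\mathbb 1^*/n$ on $\mathbb U\times\mathbb U$ and zero elsewhere. Fix $u\in\mathbb U$. The block of $G_0$ on $\mathbb T\setminus\{o\}$ is $\mathbf I+\mathbb 1\mathbb 1^*$, and the block of $\Pi$ on $\mathbb U\setminus\{u\}$ is positive definite. By taking a Schur complement, the submatrix of $G$ omitting $o$ and $u$ is positive definite for large $\beta$. Fix such a $\beta$.

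Realise this submatrix as the Gram matrix of a basis $\{z_k\}_{k\ne o,u}$ of $\mathbb R^{N-2}$. Set $z_o=0$ and $z_u=-\sum_{k\ne u}z_k$. Since $G\mathbb 1=0$, the Gram matrix of all $N$ points is $G$. Thus
$$\|z_k-z_l\|^2=\Delta_{kl},\qquad\sum_kz_k=0,$$
and any $N-2$ of the points other than $z_o$ are linearly independent.

Let $\mathbf K_{kl}=e^{-\gamma\Delta_{kl}}$. Different choices of $(o,a,b)$ give matrices that differ by a permutation of the indices, so the same $\beta$ and $\gamma$ serve for all of them. We now let $\gamma\to0$.

*The column $o$.* We have
$$R(\mathbf e_o)=F^2-\mathfrak g_o^2=\sum_{k,l}e^{-2\gamma(\|z_k\|^2+\|z_l\|^2)}\big(e^{4\gamma G_{kl}}-1\big).$$
The linear term of the last factor contributes $4\gamma\|\sum_ke^{-2\gamma\|z_k\|^2}z_k\|^2=O(\gamma^3)$. Hence
$$R_1^\star\le R(\mathbf e_o)=8\gamma^2\|G\|_{\rm F}^2+O(\gamma^3).\tag{B.1}$$

As features of $\mathbf K$, take
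$$x_k=e^{-\gamma\|z_k\|^2}\bigoplus_{p\ge0}\sqrt{(2\gamma)^p/p!}\;z_k^{\otimes p}.$$
Keeping the terms $p\le1$ shows that $\mathbf K\succeq\Lambda(\mathbb 1\mathbb 1^*+2\gamma G)\Lambda$, where $\Lambda=\operatorname{diag}(e^{-\gamma\|z_k\|^2})\to\mathbf I$. As $G\mathbb 1=0$, the nonzero eigenvalues of the middle factor are $N$ and those of $2\gamma G$. The Courant–Fischer theorem gives
$$\liminf_{\gamma\to0}\gamma^{-2}\|\mathbf K-\mathbf K_1^\star\|_{\rm F}^2\ge4\|G\|_{\rm F}^2 .$$
Together with (B.1) and $R_1^\star\ge\|\mathbf K-\mathbf K_1^\star\|_{\rm F}^2$, this proves the first assertion for small $\gamma$.

*Samples avoiding $o$.* Let $\upsilon$ have support $\mathbb I$, with $o\notin\mathbb I$ and $|\mathbb I|\le N-2$. By linear independence, there is a vector $\zeta$, independent of $\gamma$, with $\zeta^*z_k=-1$ for all $k\in\mathbb I$. The vector $f=1\oplus\zeta/\sqrt{2\gamma}\oplus0\oplus\cdots$ satisfies
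$$f^*x_k=e^{-\gamma\|z_k\|^2}(1+\zeta^*z_k),$$
so $Qf=f$. Since $\|x_o\|=1$,
$$C_{\rm P}(\upsilon)\ge\frac{|f^*Ax_o|^2}{\|f\|^2}=\frac{\big(\sum_ke^{-2\gamma\|z_k\|^2}(1+\zeta^*z_k)\big)^2}{1+\|\zeta\|^2/(2\gamma)} .$$
The numerator tends to $N^2$, because the points sum to zero. There are finitely many supports, so $C_{\rm P}(\upsilon)\ge c\gamma$ for all of them, for some $c>0$ and all small $\gamma$. By (B.1), we can fix $\gamma$ so that $c\gamma\ge\Gamma R_1^\star$.

*Hiding $o$.* Choose $(o,a,b)$ uniformly. Apply Lemma A.1 with $\mathbf K^\circ_{kl}=e^{-\gamma\Delta^\circ_{kl}}$, $\mathbb H=\{o\}$, $p=2/(n(n-1))\le12/N^2$ and $p'=2/N$. The support contains $o$ with probability at most $\frac{12}{100}+\frac18<\frac14$. ∎

**Proof of Proposition 3.3.** Choose distinct $a,b,o\in[N]$ uniformly. Let $x_k=(v+w_k)/\sqrt2$, where $v$ and $\{w_k\}_{k\ne b,o}$ are orthonormal, $w_b=w_a$ and $w_o=-w_a$. All off-diagonal entries of $\mathbf K$ equal $\frac12$, except that $\mathbf K_{ab}=1$ and $\mathbf K_{ao}=\mathbf K_{bo}=0$, together with their transposes.

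Put $\bar g=1+(N-1)/4$. The potential equals $\bar g+\frac12$ at $a$ and $b$, $\bar g-\frac12$ at $o$, and $\bar g$ elsewhere. The exact method therefore selects $a$ or $b$ first. The scores then become $0$ at $a$ and $b$, $\bar g-\frac12$ at $o$, and $\bar g-\mathfrak g_a/4$ elsewhere. Since $\mathfrak g_a>2$, it selects $o$ next.

The two selected features span $v$ and $w_a$. The residual matrix is thus diagonal, with $N-3$ entries equal to $\frac12$ and three zeros.

Apply Lemma A.1 with the equicorrelated reference array, $p=6/(N(N-1))$ and $p'=1/N$. With probability at least $3/4$, the support $\mathbb I$ of the sampler avoids $o$. In that case, let $f$ be $v$ minus the sum of the distinct vectors among $\{w_k\}_{k\in\mathbb I}$. Then $Qf=f$ and $\|f\|^2\le q+1$. Moreover, $|f^*x_k|^2=\frac12$ for at least $N-3-q$ indices $k$. Hence
$$\|QAQ\|_{\rm F}\ge\|QAQ\|_{\rm sp}\ge\frac{N-3-q}{2(q+1)}\ge\frac N{6q}.\qquad∎$$

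**Proof of Proposition 4.1.** Put $n=N/2=\ell^2s^2$ and $\rho=1/(12\ell)$. The matrix has two diagonal blocks of order $n$. The *signal block* is the Gram matrix of $x_1=v$ and $x_k=\sqrt\rho\,v+\sqrt{1-\rho}\,w_k$ for $2\le k\le n$, with $v,w_2,\dots,w_n$ orthonormal. The other block is a direct sum of $\ell^2s$ all-ones matrices of order $s$, called *clusters*.

We have $\mathfrak g_1=1+(n-1)\rho$, and so $F^2\ge\mathfrak g_1^2\ge ns^2/144$. Also,
$$R(\upsilon^{(1)})\le F^2-\mathfrak g_1^2=ns+(n-1)(1-\rho^2)\le150F^2/s .$$
A sample avoiding the signal block has $C_{\rm F}\ge F^2-ns\ge(1-144/s)F^2$. It remains to show that the stochastic iterates avoid this block.

Off-diagonal entries of $\mathbf S$ in signal rows are at most $\rho$, so these rows always have $\hat{\mathfrak g}_i\le1+(N-1)\rho$. Call a cluster row *hit* if one of its own draws falls in its cluster, and *good* if in addition $l_i<11\ell$. For both estimators, good rows have $\hat{\mathfrak g}_i>1+(N-1)\rho$.

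Each cluster independently contains a hit row with probability at least $1-e^{-\ell s(s-1)/N}\ge1/(5\ell)$. By the Chernoff bound, at least $\ell s/10$ clusters do so, except with probability $e^{-\ell s/40}<0.03$.

A given row is hit with probability at most $\ell s/N$. The variable $l_i$ is independent of this event, with mean $\ell$ and variance at most $\ell$. Chebyshev's inequality gives $\mathbb P(l_i\ge11\ell)\le1/100$. The expected number of rows that are hit but not good is thus at most $\ell s/200$. By Markov's inequality, this number is below $\ell s/20$ with probability at least $9/10$.

With probability at least $3/4$, then, at least $\ell s/20\ge\sqrt N/30$ clusters contain a good row. As long as one of these clusters is untouched, its good row is a new column with $(\mathbf S\upsilon)_i=0$. Its estimated score exceeds that of every signal row, so no signal row is selected. ∎

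**Proof of Proposition 4.2.** Put $s=\lfloor\sqrt{N/\ell}/8\rfloor$. The hypotheses give $s\ge4$ and
$$\frac N{256\ell}\le s^2\le\frac N{64\ell},\qquad ms^2\le\frac N{64},\qquad q\le\frac{ms^2}4,\qquad\frac{2qs}N\le\frac1{16}.$$
Choose $m$ disjoint subsets of $[N]$ of size $s$ uniformly at random. Let $\mathbf K_{ij}=1$ if $i=j$ or if $i$ and $j$ belong to the same subset, and let $\mathbf K_{ij}=0$ otherwise. Then $F^2\le2N$. The exact method first selects one index from each subset, so $R(\upsilon^{(m)})=F^2-ms^2$.

Condition on all subsets but one. The remaining subset is uniform within a set of at least $N/2$ indices. Apply Lemma A.1, taking for $\mathbf K^\circ$ the matrix without this subset, with $p=4s^2/N^2$ and $p'=2s/N$. The output meets the subset with probability at most $1/8$.

By Markov's inequality, the output meets at most $m/2$ subsets with probability at least $3/4$. In that case,
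$$C_{\rm F}(\upsilon)\ge F^2-\frac{ms^2}2-q\ge R(\upsilon^{(m)})+\frac{ms^2}4\ge R(\upsilon^{(m)})+2^{-11}\frac m\ell F^2.\qquad∎$$

**Proof of Theorem 4.3.** The algorithm takes $2^{\kappa+1}-2\le q$ steps. In a stage of size $n$, steps (a) and (b) read $O(Nn)$ entries in expectation, and so does step (c) by Lemma A.4. Summing over the stages gives $O(Nq)$.

For the error bound, we may assume $F=1$ by homogeneity. At the end of stage $k\ge0$, let $Q_k$ project onto $\{x_j:j\in\mathbb J\}^\perp$, and put
$$E_k=R(\upsilon)-R_m^\star,\qquad V_k=\|Q_kA_\omega Q_k\|_{\rm F}^2,\qquad Z_k=\sum_i\omega_i\|(\mathbf K-\tilde{\mathbf K})\mathbf e_i\|^2 .$$
The events $\Omega_k=\{E_k>0\}$ decrease with $k$. Let $\Omega_{-1}$ be the whole probability space, and define
$$a_k=\mathbb E[Z_k1_{\Omega_{k-1}}],\qquad b_k=\mathbb E[(E_k+V_k)1_{\Omega_k}].$$
By (A.1), $a_0\le1$ and $b_0\le2$.

Let $k\ge1$ and $n=2^k$. The event $\Omega_{k-1}$ is determined before stage $k$. Since $A_\omega$ has rank at most $m$,
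$$\sum_i\omega_i\|Q_{k-1}x_i\|^2=\operatorname{trace}(Q_{k-1}A_\omega Q_{k-1})\le\sqrt{mV_{k-1}} .$$
Moreover, $\mathbb E[V_{k-1}1_{\Omega_{k-1}}]\le b_{k-1}$. Lemma A.3 and Jensen's inequality therefore give
$$a_k\le\frac{a_{k-1}}4+\frac12\sqrt{\frac{mb_{k-1}}n}.\tag{B.2}$$

Lemma A.2 gives $E_k+V_k\le4m/n+2\omega^*\xi$, with $\xi$ as in Lemma A.4. The right-hand side is nonnegative, and $\Omega_k\subseteq\Omega_{k-1}$. Using the bound on $\mathbb E\,\xi_i$ and $\mathfrak g^*\omega\le1$, we obtain
$$b_k\le\frac{4m}n+32\Big(a_k+\frac1n\Big)\le\frac{36m}n+32a_k.\tag{B.3}$$

We claim that $a_k\le66\,m2^{-k}$ and $b_k\le2148\,m2^{-k}$. This holds for $k=0$. If it holds for $k-1$, then (B.2) gives
$$a_k\le\Big(33+\tfrac12\sqrt{4296}\Big)\frac mn\le\frac{66m}n,$$
and (B.3) gives $b_k\le2148\,m/n$. Finally, $2^\kappa>q/4$, so
$$\mathbb E(E_\kappa)_+\le b_\kappa\le8592\,m/q.\qquad∎$$

**Proof of Corollary 4.4.** For the upper bound, run Algorithm 1 with $q=\lfloor10^5m/\varepsilon\rfloor$. Abort and return $0$ if it is about to exceed ten times the $O(Nq)$ bound on its expected number of reads. By Markov's inequality, an abort has probability at most $1/10$. An excess above $\varepsilon F^2$ in the uninterrupted run also has probability at most $1/10$.

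For the lower bound, apply Proposition 4.2 with the same $q$ and with $\ell=\lfloor2^{-12}m/\varepsilon\rfloor\ge m$. Its hypothesis on $N$ holds when $C$ is large enough. Every $(N\ell,q)$-sampler then has excess at least $2\varepsilon F^2$ on some matrix, with probability at least $3/4$. Hence $M>N\ell$. ∎
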